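# Optimal Truthful Division Between Two Agents via Classification Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents with additive, normalized values must share $m$ divisible goods without using money. Guo and Conitzer asked what fraction of the optimal social welfare a truthful mechanism can guarantee. To our knowledge, the best guarantee valid for every $m$ has been $0.67776$. We show that the answer is exactly $2\sqrt2-2\approx0.8284$. Viewing the two valuations as the two distributions of a generative adversarial network (GAN), we turn bounded class probability estimation (CPE) losses into truthful, envy-free mechanisms. For $\alpha$-loss with $\alpha=\infty$, the mechanism discards nothing and gives each agent utility $(1+\tau^2)/2$, where $\tau$ is the total variation distance between the valuations. We then prove that, as $m$ grows, no truthful mechanism has a better welfare guarantee at any value of $\tau$, even if it randomizes or discards goods. The same constant is optimal for Nash and egalitarian welfare, and the optimal ratio for chores is $2$.

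## I. Introduction

Shared resources, such as computing time inside an organization, are often divided without payments. In the basic model there are two agents and $m$ divisible goods. The agents' values are probability vectors $P$ and $Q$ on $[m]=\{1,\dots,m\}$. A mechanism receives reports of these vectors and gives fractions $A(x)$ and $B(x)$ of each good $x$ to the two agents. Their utilities are $u_1=\langle A,P\rangle$ and $u_2=\langle B,Q\rangle$. The largest possible social welfare is

$$
\sum_x\max\{P(x),Q(x)\}=1+D_{\rm TV}(P,Q),\qquad D_{\rm TV}(P,Q)=\tfrac12\|P-Q\|_1 . \tag{1}
$$

Giving each good to the agent who values it more attains (1), but rewards misreporting. Guo and Conitzer [1] therefore asked for the competitive ratio

$$
\rho_m=\sup_{\text{truthful mechanisms}}\ \inf_{P,Q}\ \frac{u_1+u_2}{1+D_{\rm TV}(P,Q)} . \tag{2}
$$

Padding with worthless goods shows that $\rho_m$ is nonincreasing. Hence $\rho_\infty=\lim_m\rho_m$ is the best guarantee that holds for any number of goods.

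Splitting every good equally has ratio $1/2$. For two goods, [1] reaches $0.828$, but the ratio of its mechanisms falls to $1/2$ as $m$ grows. Cole, Gkatzelis and Goel [3] proved $\rho_\infty\ge2/3$, and Cheung [5] improved this to $0.67776$. Both results rely on discarding part of the goods. The impossibility bounds known to us come from instances with two goods. Such instances cannot give a bound below $5/6$, because $\rho_2\ge5/6$ [5].

We determine $\rho_\infty$ using an idea from generative modeling. Welfert, Kurri, Otstot and Sankar [6] write the value function of a GAN in terms of a classification loss, so that the best discriminator between $P$ and $Q$ attains a divergence between them. We let that discriminator divide the goods, and we make both utilities equal to one function of its value. Both agents then want the discriminator to be optimal for the true valuations, which makes the mechanism truthful. A condition imposed on the loss in [6], for an unrelated purpose, becomes the constraint that no good is over-allocated.

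### A. Our Contributions

**Mechanisms from losses:**

- Every CPE loss with values in $[0,1]$ that satisfies the condition of [6] yields a truthful, envy-free mechanism (Theorem 1).
- For $\alpha$-loss, the utilities are determined by the Arimoto divergence. The choice $\alpha=\infty$ takes linear time, allocates every good completely, and has ratio at least $2\sqrt2-2$ for every $m$ (Theorem 2).

**Limits of all truthful mechanisms:**

- We associate two value functions with an arbitrary truthful mechanism and bound their sum (Propositions 1 and 2). It follows that the welfare guarantee $1+\tau^2$ is asymptotically optimal at every distance $\tau$ (Theorem 3).
- We conclude that $\rho_\infty=2\sqrt2-2$. The same holds for every welfare function between the minimum and the mean of the utilities (Theorem 4). For chores, the optimal ratio is $2$ (Corollary 1).

### B. Related Work

Han *et al.* [2] showed that every swap-dictatorial mechanism has ratio tending to $1/2$. In such a mechanism, a randomly chosen agent picks from a fixed menu and the other receives the rest. The improvements in [3], [5] build on the Partial Allocation mechanism [4]. With two agents, Partial Allocation gives each a utility equal to the maximum Nash product. It is thus a precedent for aligning incentives through a common value.

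Freeman, Pennock and Wortman Vaughan [7] proved that allocation without money is equivalent to wagering. For two goods, our $\alpha=\infty$ mechanism is the quadratic competitive scoring rule of [8], [9], as transferred to allocation in [7]. The same bet, with its equal expected gains, is described informally in [10]. For more goods, our mechanism applies this rule to two bundles that depend on the reports. Pooling outcomes is natural in betting and may have been noticed there, but we know of no analysis of its welfare or its optimality.

The link between truthfulness and convexity is classical [11]. The correspondence between losses and $f$-divergences goes back to [12], and $\alpha$-loss is studied in [13]. Our impossibility proof spreads values over many scales. That device is a truncated form of the Maharam extension from ergodic theory [14].

Section II gives background. Section III constructs the mechanisms, and Section IV proves the matching impossibility result. Section V works through examples. Full proofs are in Appendices A–F.

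## II. Preliminaries: Allocation Without Money and Classification Losses

### A. Background on Truthful Allocation

**Definition 1.** A *mechanism* maps each pair $(P,Q)$ of probability vectors on $[m]$ to vectors $A,B\in[0,1]^m$ with $A+B\le1$. It is *truthful* if, for all $P,P',Q,Q'$,

$$
\langle A(P,Q),P\rangle\ge\langle A(P',Q),P\rangle,\qquad
\langle B(P,Q),Q\rangle\ge\langle B(P,Q'),Q\rangle. \tag{3}
$$

It is *complete* if $A+B=1$. It is *envy-free* if $\langle A,P\rangle\ge\langle B,P\rangle$ and $\langle B,Q\rangle\ge\langle A,Q\rangle$.

Randomized mechanisms that are truthful in expectation are covered by passing to expected allocations. We take mechanisms to be Borel measurable; Remark 4 in Appendix E removes this assumption.

We extend a mechanism to all nonnegative vectors by normalizing the reports and treating the zero vector as the uniform report. Inequalities (3) continue to hold. Adding the inequality for $P,P'$ to the one for $P',P$ gives

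$$
\langle A(P',Q)-A(P,Q),\,P'-P\rangle\ge0. \tag{4}
$$

So $A(x)$ is nondecreasing in the first agent's unnormalized value for $x$ when all other values are fixed. The same holds for $B$ and the second agent.

### B. Background on CPE Losses

A CPE loss $\ell(y,\hat y)$ scores a prediction $\hat y\in[0,1]$ of a label $y\in\{0,1\}$. Put $\phi=-\ell(1,\cdot)$, $\psi=-\ell(0,\cdot)$ and $c=\phi(\frac12)+\psi(\frac12)$. Following [6], the centered value of a discriminator $D:[m]\to[0,1]$ and the divergence of a discriminator class $\mathcal F$ are

$$
V(D;P,Q)=\mathbb E_P[\phi(D)]+\mathbb E_Q[\psi(D)]-c,\qquad
d(P,Q)=\max_{D\in\mathcal F}V(D;P,Q). \tag{5}
$$

We assume that the maximum is attained and that $\mathcal F$ contains the constant $1/2$. Then $d\ge0$. To make the constant $1/2$ optimal when $P=Q$, Welfert *et al.* require

$$
\phi(t)+\psi(t)\le c\qquad\text{for all }t\in[0,1]. \tag{6}
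$$

We call a loss *admissible* if it satisfies (6) and takes values in $[0,1]$.

For $\alpha\in(1,\infty]$, rescaling $\alpha$-loss to have range $[0,1]$ gives

$$
\ell_\alpha(1,t)=\ell_\alpha(0,1-t)=1-t^{1-1/\alpha}. \tag{7}
$$

This loss is admissible because $t^{1-1/\alpha}$ is concave.

## III. Loss Function Perspective on Mechanisms

### A. CPE Loss Mechanisms

Given reports $(P,Q)$, let $D$ be any maximizer in (5) and write $d=d(P,Q)$. The *CPE loss mechanism* allocates

$$
\begin{aligned}
A(x)&=\frac{1+d^2}{2}+d\,\big(\phi(D(x))-\mathbb E_P[\phi(D)]\big),\\
B(x)&=\frac{1+d^2}{2}+d\,\big(\psi(D(x))-\mathbb E_Q[\psi(D)]\big).
\end{aligned}\tag{8}
$$

Each agent receives more of the goods that the discriminator attributes to her. The divergence sets the size of the adjustment.

**Theorem 1.** *For every admissible loss and every class $\mathcal F$ as above, (8) is a truthful and envy-free mechanism. It satisfies*

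$$
u_1=u_2=\frac{1+d(P,Q)^2}{2},\qquad
1-A(x)-B(x)=d\,\big(c-\phi(D(x))-\psi(D(x))\big). \tag{9}
$$

*Proof sketch.* The second identity in (9) turns condition (6) into the supply constraint. A false report that leads to a discriminator $D'$ and a divergence $d'$ earns

$$
\tfrac12(1-d'^2)+d'\,V(D';P,Q).
$$

This is largest when $D'$ is optimal for the true pair and $d'=d$. See Appendix A.

### B. Mechanisms From $\alpha$-Loss

**Theorem 2.** *Let $\mathcal F$ contain all discriminators and use the loss (7).*

*(a) For $1<\alpha<\infty$, Theorem 1 holds with*

$$
D=\frac{P^\alpha}{P^\alpha+Q^\alpha},\qquad
d=\sum_x\big(P(x)^\alpha+Q(x)^\alpha\big)^{1/\alpha}-2^{1/\alpha}.
$$

*(b) For $\alpha=\infty$, let $S=\{x:P(x)>Q(x)\}$ and $\tau=D_{\rm TV}(P,Q)$. The mechanism is*

$$
A(x)=\frac{1+\tau^2}{2}+\tau\big(\mathbf 1_S(x)-P(S)\big),\qquad B(x)=1-A(x). \tag{10}
$$

*It is truthful, envy-free and complete, and*

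$$
\frac{u_1+u_2}{1+\tau}=\frac{1+\tau^2}{1+\tau}\ge2\sqrt2-2 .
$$

The proof is in Appendix B.

**Remark 1.** Allocation (10) is the mean of a lottery with three outcomes:

- With probability $\tau$, the first agent gets $S$ and the second gets $S^c$.
- With probability $\frac{1+\tau^2}{2}-\tau P(S)$, the first agent gets everything.
- With probability $\frac{1+\tau^2}{2}-\tau Q(S^c)$, the second agent gets everything.

Theorem 2(b) therefore also applies, in expectation, to indivisible goods.

**Remark 2.** For every admissible loss, (6) gives $V(D;P,Q)\le\mathbb E_P[\phi(D)]-\mathbb E_Q[\phi(D)]\le\tau$. So $\alpha=\infty$ is the best choice among CPE loss mechanisms on every instance. It remains to compare it with mechanisms of any other form.

## IV. General Mechanisms as Dual-Objective Games

In (8) the agents share a single objective. A general mechanism gives them different objectives, as in the dual-objective games of [6]. It may also depend on the names and sizes of the goods, whereas the discriminators in Theorem 2 depend only on $P/Q$. We first remove this extra dependence by averaging over random instances.

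Throughout this section, fix a truthful mechanism on $m$ goods and a number $L\ge2$. Logarithms are natural. Set

$$
\Lambda=\log(2L),\qquad \eta=\frac{1+\Lambda}{L},\qquad T(z)=\min\{(e^z-1)_+,\ e^L-1\}.
$$

### A. The Two Value Functions of a Mechanism

A *template* is a pair $(p,q)$ of positive probability densities on $[0,1]$ whose log-ratio $r=\log(p/q)$ satisfies $|r|\le\Lambda$. It generates a random good as follows. Draw a label $\xi\sim q$. Independently, draw a scale $Z$ with density $e^{-z-\Lambda}$ on $[-\Lambda,\infty)$. The agents' unnormalized values for the good are

$$
(X,Y)=\big(T(Z+r(\xi)),\ T(Z)\big). \tag{11}
$$

Both values have mean $1/2$, as shown in Appendix C. Let $\mathbf X,\mathbf Y$ be the value vectors of $m$ independent goods, and define

$$
U_1(p,q)=\frac2m\,\mathbb E\langle A(\mathbf X,\mathbf Y),\mathbf X\rangle,\qquad
U_2(p,q)=\frac2m\,\mathbb E\langle B(\mathbf X,\mathbf Y),\mathbf Y\rangle. \tag{12}
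$$

**Proposition 1.** *The values $U_1,U_2$ lie in $[0,1]$. They are unchanged when $(p,q)$ is replaced by $((p\circ\sigma)\sigma',(q\circ\sigma)\sigma')$ for an increasing diffeomorphism $\sigma$ of $[0,1]$. Moreover, each template $(p,q)$ has functions $a,b:[0,1]\to[0,1]$ with the following properties.*

*(a) $a$ is a nondecreasing function of $r$, $b$ is a nonincreasing function of $r$, and $a+b\le1+\eta$.*

*(b) $U_1(p,q)\le\int ap+\eta$ and $U_2(p,q)\le\int bq+\eta$.*

*(c) For all templates $(\tilde p,q)$ and $(p,\tilde q)$,*

$$
\begin{aligned}
U_1(\tilde p,q)-U_1(p,q)&\ge\int a(\tilde p-p)-\eta\|\tilde p-p\|_1,\\
U_2(p,\tilde q)-U_2(p,q)&\ge\int b(\tilde q-q)-\eta\|\tilde q-q\|_1.
\end{aligned}
$$

*Proof sketch.* The marginal laws of $X$ and $Y$ do not depend on the template. Either agent can therefore imitate another template by changing only her own report, which leads to (c). The functions $a$ and $b$ are the expected allocations, averaged over a window of scales of length about $L$. Shifting that window causes the errors of size $\eta$. See Appendix C.

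### B. Welfare Along a Path of Templates

Let $h:[0,1]\to[-1,1]$ be smooth and nonincreasing, with $h(1-x)=-h(x)$. For $0<s\le1-1/L$, define

$$
p_s=1+sh,\qquad q_s=1-sh,\qquad W(s)=U_1(p_s,q_s)+U_2(p_s,q_s). \tag{13}
$$

Each $(p_s,q_s)$ is a template. The agents disagree more as $s$ increases.

**Proposition 2.** *For every such $h$ and every $0<\tau\le1-1/L$,*

$$
W(\tau)\le1+\tau^2+\frac2L+(3+4\log L)\,\eta .
$$

*Proof sketch.* After a change of variable, a small increase in $s$ changes only the first density. After a different change of variable, it changes only the second. We apply Proposition 1(c) to each agent in her own coordinates. We then use the supply constraint, weighted by the probability density

$$
\pi_s(x)=p_s(x)q_s(x)-s^2h'(x)\int_0^xh .
$$

Up to small errors, the result is $sW'(s)\ge2(W(s)-1)$. Thus $(W(s)-1)/s^2$ is almost nondecreasing. Near $s=1$ it is at most about $1$, because $W\le2$. Appendix D gives the argument with finite differences, since $W$ need not be differentiable.

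### C. The Optimal Ratio

**Theorem 3.** *There is a sequence $\delta_m=O\big((\log\log m)^2/\log m\big)$ with the following property. For every truthful mechanism on $m$ goods and every $\tau\in[0,1]$, there are valuations $P,Q$ and a set $S\subseteq[m]$ such that*

$$
\min\{P(S),Q(S^c)\}\ge\frac{1+\tau}{2}-\delta_m,\qquad
u_1+u_2\le1+\tau^2+\delta_m . \tag{14}
$$

*Proof sketch.* Take $L=\frac12\log m$ and let $h$ approximate a step from $1$ to $-1$. The total values of the random goods concentrate, so Proposition 2 yields an instance satisfying (14). See Appendix E.

The first inequality in (14) implies $D_{\rm TV}(P,Q)\ge\tau-2\delta_m$. Hence mechanism (10) has the asymptotically best welfare guarantee at all levels of disagreement simultaneously.

Now let $F$ be any welfare function with

$$
\min\{u_1,u_2\}\le F(u_1,u_2)\le\frac{u_1+u_2}{2}. \tag{15}
$$

Examples are utilitarian welfare, Nash welfare $\sqrt{u_1u_2}$, and egalitarian welfare. Define $\rho_m(F)$ as in (2), comparing the mechanism's value of $F$ with the supremum of $F$ over all allocations.

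**Theorem 4.** *For every $F$ satisfying (15),*

$$
2\sqrt2-2\ \le\ \rho_m(F)\ \le\ 2\sqrt2-2+O\!\left(\frac{(\log\log m)^2}{\log m}\right).
$$

*In particular, $\rho_\infty=2\sqrt2-2$, and mechanism (10) attains it.*

**Remark 3.** The upper bound allows disposal and envy, and (10) uses neither. Requiring completeness and envy-freeness therefore does not lower $\rho_\infty$.

For divisible *chores*, $P$ and $Q$ are normalized costs, $A+B=1$ is required, and each agent minimizes her own cost. The equal split has an unbounded ratio to the minimum total cost.

**Corollary 1.** *For two agents and any number of chores, some truthful mechanism has total cost at most twice the minimum. No constant smaller than $2$ is achievable for all $m$.*

Theorem 4 and Corollary 1 are proved in Appendix F.

## V. Illustration of Results

### A. Three Goods

Let $P=(0.5,0.3,0.2)$ and $Q=(0.1,0.2,0.7)$. Then $S=\{1,2\}$ and $\tau=0.5$, so (10) gives

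$$
A=(0.725,\,0.725,\,0.225),\qquad B=(0.275,\,0.275,\,0.775).
$$

Each agent has utility $0.625$. The welfare is $1.25$, against an optimum of $1.5$. If the first agent exaggerates and reports $(1,0,0)$, she receives $(0.905,0.005,0.005)$, and her true utility falls to $0.455$.

### B. The Effect of the Loss

Table I evaluates the ratio in (2) at $P=(\frac{1+\tau}2,\frac{1-\tau}2)$ and $Q=(\frac{1-\tau}2,\frac{1+\tau}2)$. The equal split is efficient when the agents agree. Partial Allocation is efficient when they want disjoint goods. Mechanism (10) is efficient at both ends.

**Table I.** Fraction of the optimal welfare.

| Mechanism | $\tau=0$ | $0.2$ | $\sqrt2-1$ | $0.7$ | $1$ |
|---|---|---|---|---|---|
| Equal split | 1 | 0.833 | 0.707 | 0.588 | 0.5 |
| Partial Allocation | 0.5 | 0.6 | 0.707 | 0.85 | 1 |
| $\alpha=2$ | 1 | 0.834 | 0.717 | 0.646 | 0.672 |
| $\alpha=\infty$ | 1 | 0.867 | 0.828 | 0.876 | 1 |

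## VI. Conclusion

The optimal competitive ratio for truthfully dividing arbitrarily many goods between two agents is $2\sqrt2-2$. It is attained by letting the optimal discriminator for $\alpha$-loss with $\alpha=\infty$ divide the goods, with an adjustment proportional to the divergence it measures.

Our results do not give the exact value of $\rho_m$ for fixed $m$, and we do not claim that the convergence rate in Theorem 4 is sharp. They also leave open the optimal ratio for three or more agents, for which multiclass losses are a natural starting point.

## Appendix A: Proof of Theorem 1

The values of $\phi$ lie in an interval of length $1$, and $d\ge0$. Hence

$$
A(x)\ge\frac{1+d^2}{2}-d\ge0,
$$

and likewise $B(x)\ge0$. Since $\mathbb E_P[\phi(D)]+\mathbb E_Q[\psi(D)]=c+d$, adding the two lines of (8) gives

$$
A(x)+B(x)=1+d^2+d\,\big(\phi(D(x))+\psi(D(x))-c-d\big).
$$

This is the second identity in (9). With (6), it gives $A+B\le1$.

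Averaging $A$ under $P$ and $B$ under $Q$ gives the first identity in (9). Each agent values her own bundle at $1/2$ or more, so she values the other bundle at $1/2$ or less. This proves envy-freeness.

Suppose the first agent has valuation $P$ and reports $P'$. Let $D'$, $d'$ and $A'$ be the resulting discriminator, divergence and bundle. We have

$$
\mathbb E_P[\phi(D')]-\mathbb E_{P'}[\phi(D')]=V(D';P,Q)-d' .
$$

Using $d'\ge0$ and $V(D';P,Q)\le d$, we obtain

$$
\langle A',P\rangle=\frac{1-d'^2}{2}+d'\,V(D';P,Q)
\le\frac{1+d^2}{2}-\frac{(d-d')^2}{2}\le\langle A,P\rangle .
$$

The argument for the second agent is the same. ∎

## Appendix B: Proof of Theorem 2

For $1<\alpha<\infty$, the value in (5) is

$$
\sum_x\Big(P(x)D(x)^{1-1/\alpha}+Q(x)(1-D(x))^{1-1/\alpha}\Big)-2^{1/\alpha}.
$$

By Hölder's inequality, each summand is at most $(P(x)^\alpha+Q(x)^\alpha)^{1/\alpha}$. Equality holds at the stated $D$, whose value is arbitrary where $P(x)=Q(x)=0$. This is the calculation of [6, Theorem 2], and it proves (a).

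For $\alpha=\infty$, the value is $\langle D,P-Q\rangle$. It is maximized by $D=\mathbf 1_S$, with maximum $\tau$. Condition (6) holds with equality, so (9) gives completeness and (8) becomes (10). Finally,

$$
\frac{1+\tau^2}{1+\tau}=(1+\tau)+\frac{2}{1+\tau}-2\ge2\sqrt2-2,
$$

with equality at $\tau=\sqrt2-1$. ∎

## Appendix C: Proof of Proposition 1

**The window.** Let $k(z)=e^{-z}T(z)/L$. This function vanishes for $z\le0$, equals $(1-e^{-z})/L$ on $[0,L]$, and equals $(e^L-1)e^{-z}/L$ for $z\ge L$. It is a unimodal probability density bounded by $1/L$, so $\|k'\|_1\le2/L$. For every measurable $g:\mathbb R\to[0,1]$ and all $t,t'$, it follows that

$$
\left|\int g(z)\big(k(z+t)-k(z+t')\big)\,dz\right|
\le\tfrac12\|k(\cdot+t)-k(\cdot+t')\|_1\le\frac{|t-t'|}{L}. \tag{16}
$$

**The law of a good.** Both $T(z)$ and $T(z+r(x))$ vanish for $z<-\Lambda$. So, for bounded measurable $g$ with $g(x,0,0)=0$,

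$$
\begin{aligned}
\mathbb E\,g(\xi,X,Y)
&=\frac1{2L}\int_0^1\!\!\int_{\mathbb R}q(x)e^{-z}\,g\big(x,T(z+r(x)),T(z)\big)\,dz\,dx\\
&=\frac1{2L}\int_0^1\!\!\int_{\mathbb R}p(x)e^{-z}\,g\big(x,T(z),T(z-r(x))\big)\,dz\,dx .
\end{aligned}\tag{17}
$$

The second line follows by shifting $z$ and using $qe^r=p$. In particular, for measurable $E\subseteq[0,1]$,

$$
\mathbb E[X\mathbf 1_E(\xi)]=\frac12\int_Ep,\qquad
\mathbb E[Y\mathbf 1_E(\xi)]=\frac12\int_Eq. \tag{18}
$$

Thus $U_1,U_2\in[0,1]$.

By (17), the law of $(Y,X)$ under $(p,q)$ agrees, away from the origin, with the law of $(X,Y)$ under $(q,p)$. Both are probability laws, so they are equal. The construction is therefore symmetric in the two agents.

The law of $(X,Y)$ depends only on the law of $r(\xi)$ with $\xi\sim q$. A common change of variable preserves this law, which proves the stated invariance.

**The functions $a$ and $b$.** Fix $(p,q)$. Set the values of good $i$ to $(u,v)$, draw the other goods independently from the template, and take the expected fraction of good $i$ given to the first agent. Let $\bar A(u,v)$ be the average of this quantity over $i\in[m]$. Define $\bar B(u,v)$ in the same way for the second agent.

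Then $\bar A+\bar B\le1$. By (4), $\bar A$ is nondecreasing in $u$ and $\bar B$ is nondecreasing in $v$. Define

$$
K_x(t)=\int\bar A\big(T(z+r(x)),T(z)\big)\,k(z+t)\,dz,\qquad a(x)=K_x(0),
$$

$$
b(x)=\int\bar B\big(T(z),T(z-r(x))\big)\,k(z)\,dz .
$$

Since $T$ is nondecreasing, $a$ and $b$ have the stated monotonicity. By (16), $K_x$ is $(1/L)$-Lipschitz. Shifting $z$ in the definition of $b$ and using $\bar B\le1-\bar A$ gives

$$
b(x)\le1-K_x(r(x))\le1-a(x)+\Lambda/L .
$$

This proves (a).

**The incentive inequality.** Let $(\tilde p,q)$ be a template with log-ratio $\tilde r$. Using the same labels and scales as for $(\mathbf X,\mathbf Y)$, put $\tilde X_i=T(Z_i+\tilde r(\xi_i))$. Then $(\tilde{\mathbf X},\mathbf Y)$ is generated by $(\tilde p,q)$.

An agent with values $\tilde{\mathbf X}$ may report $\mathbf X$. By (3) and the independence of the goods,

$$
\begin{aligned}
U_1(\tilde p,q)&\ge\frac2m\,\mathbb E\langle A(\mathbf X,\mathbf Y),\tilde{\mathbf X}\rangle\\
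&=2\,\mathbb E\big[\bar A(X_1,Y_1)\tilde X_1\big]
=\int_0^1\tilde p(x)\,K_x(\tilde r(x))\,dx .
\end{aligned}\tag{19}
$$

The last step uses $e^{-z}T(z+t)=Le^tk(z+t)$ and the fact that $T(z+\tilde r(x))=0$ for $z<-\Lambda$.

When $\tilde p=p$, (19) is an equality. Since $K_x(r(x))\le a(x)+\Lambda/L$, this proves (b) for the first agent.

On $[-\Lambda,\Lambda]$, the Lipschitz function $t\mapsto e^t(K_x(t)-a(x))$ has derivative at most $e^t(|t|+1)/L\le\eta e^t$ in absolute value, almost everywhere. Integrating between $r(x)$ and $\tilde r(x)$ and multiplying by $q(x)$ gives, at every $x$,

$$
\Big|\tilde p\,\big(K_x(\tilde r)-a\big)-p\,\big(K_x(r)-a\big)\Big|\le\eta\,|\tilde p-p| .
$$

Integrating this over $x$ and using (19) proves (c) for the first agent. Exchanging the agents turns the definition of $a$ into that of $b$, so (b) and (c) also hold for the second agent. ∎

## Appendix D: Proof of Proposition 2

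Let $H(x)=\int_0^xh$. Then $H\ge0$ and $H(0)=H(1)=0$. The distribution functions of $p_s$ and $q_s$ are

$$
G_s^+(x)=x+sH(x),\qquad G_s^-(x)=x-sH(x).
$$

Put $s_1=1-1/L$ and let $\tau\le s<s+\varepsilon\le s_1$. Primes denote derivatives in $x$. Constants in $O(\varepsilon^2)$ may depend on $h,L,\tau$, but not on $s$ or on the mechanism.

**Step 1: changing one density at a time.** Let $\sigma_\varepsilon=(G^-_{s+\varepsilon})^{-1}\circ G^-_s$. This change of variable turns $(p_{s+\varepsilon},q_{s+\varepsilon})$ into the template $(\tilde p,q_s)$, where $\tilde p=(G^+_{s+\varepsilon}\circ\sigma_\varepsilon)'$.

Differentiating $G^-_{s+\varepsilon}\circ\sigma_\varepsilon=G^-_s$ at $\varepsilon=0$ gives $\partial_\varepsilon\sigma_\varepsilon=H/q_s$. Therefore

$$
\partial_\varepsilon\big(G^+_{s+\varepsilon}\circ\sigma_\varepsilon\big)\Big|_{\varepsilon=0}
=H+\frac{p_sH}{q_s}=\frac{2H}{q_s}.
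$$

In the same way, $(G^+_{s+\varepsilon})^{-1}\circ G^+_s$ turns $(p_{s+\varepsilon},q_{s+\varepsilon})$ into a template $(p_s,\tilde q)$. All these functions are smooth in $(s,\varepsilon,x)$ on a compact set. Uniformly in $x$, we have

$$
\tilde p=p_s+\varepsilon\Big(\frac{2H}{q_s}\Big)'+O(\varepsilon^2),\qquad
\tilde q=q_s-\varepsilon\Big(\frac{2H}{p_s}\Big)'+O(\varepsilon^2). \tag{20}
$$

Since $h'\le0$,

$$
\Big(\frac H{q_s}\Big)'=\frac h{q_s}+\frac{sHh'}{q_s^2}\le\frac{h_+}{1-s},\qquad
\Big(\frac H{p_s}\Big)'=\frac h{p_s}-\frac{sHh'}{p_s^2}\ge-\frac{h_-}{1-s}.
$$

Both derivatives integrate to zero, and $\int h_+=\int h_-\le1/2$. So each has $L^1$ norm at most $1/(1-s)$.

By the invariance in Proposition 1, $W(s+\varepsilon)=U_1(\tilde p,q_s)+U_2(p_s,\tilde q)$. Let $a,b$ be the functions associated with $(p_s,q_s)$. Proposition 1(c) and (20) give

$$
W(s+\varepsilon)-W(s)\ge2\varepsilon I-\frac{4\eta\varepsilon}{1-s}-O(\varepsilon^2), \tag{21}
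$$

where

$$
I=\int a\Big(\frac H{q_s}\Big)'-\int b\Big(\frac H{p_s}\Big)' .
$$

**Step 2: monotonicity.** The ratio $p_s/q_s$ is nonincreasing in $x$. By Proposition 1(a), $a$ is nonincreasing and $b$ is nondecreasing in $x$. If $g\ge0$ is smooth and vanishes at $0$ and $1$, Stieltjes integration by parts gives

$$
\int ag'\ge0,\qquad \int bg'\le0 .
$$

Because $p_sq_s=1-s^2h^2\le1$, we may take $g=H(1/q_s-p_s)$ in the first inequality and $g=H(1/p_s-q_s)$ in the second. Hence

$$
I\ge\int a\,(Hp_s)'-\int b\,(Hq_s)' . \tag{22}
$$

**Step 3: the supply constraint.** Let $\pi_s=p_sq_s-s^2Hh'$. It is nonnegative because $H\ge0$ and $h'\le0$. Direct differentiation gives

$$
\begin{aligned}
s(Hp_s)'&=sh\,p_s+s^2Hh'=p_s-\pi_s,\\
-s(Hq_s)'&=-sh\,q_s+s^2Hh'=q_s-\pi_s .
\end{aligned}
$$

Integrating the first identity shows that $\int\pi_s=1$. By (22) and Proposition 1(a),(b),

$$
sI\ge\int ap_s+\int bq_s-\int(a+b)\pi_s\ge W(s)-1-3\eta . \tag{23}
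$$

**Step 4: summation.** Put $R(s)=W(s)-1-3\eta$, so that $-1-3\eta\le R\le1$. Combining (21) and (23),

$$
R(s+\varepsilon)\ge\Big(1+\frac{2\varepsilon}{s}\Big)R(s)-\frac{4\eta\varepsilon}{1-s}-O(\varepsilon^2).
$$

Divide by $(s+\varepsilon)^2\ge\tau^2$. Since $R$ is bounded, we obtain

$$
\frac{R(s+\varepsilon)}{(s+\varepsilon)^2}\ge\frac{R(s)}{s^2}-\frac{4\eta\varepsilon}{\tau^2(1-s)}-O(\varepsilon^2).
$$

Sum over a uniform partition of $[\tau,s_1]$ and let its mesh tend to zero. This gives

$$
R(\tau)\le\frac{\tau^2}{s_1^2}R(s_1)+4\eta\log\frac{1-\tau}{1-s_1}
\le\frac{\tau^2}{s_1^2}+4\eta\log L .
$$

Finally, $\tau^2/s_1^2-\tau^2\le1-s_1^2\le2/L$, which proves the claim. ∎

## Appendix E: Proof of Theorem 3

It suffices to treat large $m$, since (14) is trivial with $\delta_m=1$. Take $L=\frac12\log m$. Moving $\tau$ to the nearest point of $[1/L,\,1-1/L]$ changes the bounds in (14) by $O(1/L)$, so assume that $\tau$ lies in this interval.

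Choose $h$ as in Section IV-B with $\int_0^{1/2}h\ge\frac12(1-1/L)$. Draw $m$ goods from $(p_\tau,q_\tau)$, and let $S=\{i:\xi_i\le1/2\}$. Consider the four sums

$$
\frac2m\sum_iX_i,\qquad\frac2m\sum_iY_i,\qquad
\frac2m\sum_{i\in S}X_i,\qquad\frac2m\sum_{i\notin S}Y_i .
$$

By (18), the first two have mean $1$. The last two have mean at least $\frac{1+\tau}2-\frac1{2L}$.

Every value lies in $[0,\sqrt m\,]$ and has mean $1/2$. Each of the four sums therefore has variance at most $2/\sqrt m$. Let $\mathcal E$ be the event that all four are within $1/L$ of their means. For large $m$, Chebyshev's inequality gives

$$
\Pr(\mathcal E)\ge1-\frac{8L^2}{\sqrt m}\ge1-\frac1L .
$$

The variable $\frac2m(\langle A,\mathbf X\rangle+\langle B,\mathbf Y\rangle)$ is nonnegative and has mean $W(\tau)$. So at some outcome in $\mathcal E$ it is at most $W(\tau)/(1-1/L)$. Let $P$ and $Q$ be the normalizations of $\mathbf X$ and $\mathbf Y$ at this outcome. Then

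$$
\min\{P(S),Q(S^c)\}\ge\frac{\frac{1+\tau}{2}-\frac{3}{2L}}{1+1/L}\ge\frac{1+\tau}{2}-\frac3L .
$$

By Proposition 2,

$$
u_1+u_2\le\frac{W(\tau)}{(1-1/L)^2}\le1+\tau^2+O\!\left(\frac{\log^2L}{L}\right).
$$

The implied constant is absolute, which proves (14). ∎

**Remark 4.** For a nonmeasurable mechanism, first round every unnormalized value down to a multiple of $\zeta>0$. The values in (11) are bounded, so only finitely many reports occur and all expectations exist. Feasibility and coordinatewise monotonicity are preserved, and (19) holds with additive error at most $2\zeta$. In Appendix D, use a partition of mesh $\varepsilon$ and take $\zeta=\varepsilon^2$. The total extra error is $O(\varepsilon)$, uniformly over mechanisms. For small enough $\varepsilon$, the rounded instance then satisfies (14) with $\delta_m$ increased by $1/L$.

## Appendix F: Proofs of Theorem 4 and Corollary 1

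**Theorem 4.** Let $\tau=D_{\rm TV}(P,Q)$. By (1) and (15), no allocation has $F>(1+\tau)/2$. Mechanism (10) gives equal utilities, so it has $F=(1+\tau^2)/2$. The lower bound now follows from Theorem 2(b).

For the upper bound, apply Theorem 3 with $\tau=\sqrt2-1$. On the resulting instance, giving $S$ to the first agent and $S^c$ to the second achieves $F\ge(1+\tau)/2-\delta_m$. The mechanism achieves $F\le(1+\tau^2+\delta_m)/2$. For large $m$, its ratio is therefore at most

$$
\frac{1+\tau^2+\delta_m}{1+\tau-2\delta_m}=2\sqrt2-2+O(\delta_m).
$$

∎

**Corollary 1.** A chore mechanism $(A,B)$ is truthful exactly when $(1-A,1-B)$ is a truthful mechanism for goods. Its total cost is $2$ minus the welfare of that goods mechanism. By (1), the minimum total cost is $1-D_{\rm TV}(P,Q)$.

At distance $\tau$, mechanism (10) thus gives total cost

$$
1-\tau^2=(1+\tau)(1-\tau)\le2(1-\tau).
$$

Conversely, fix $\tau<1$. For any truthful chore mechanism, Theorem 3 gives an instance on which its cost is at least $1-\tau^2-\delta_m$ and the minimum cost is at most $1-\tau+2\delta_m$. Letting $m\to\infty$ shows that any ratio valid for all $m$ is at least $1+\tau$. Letting $\tau\to1$ completes the proof. ∎
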